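\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}_0}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Atlas: Optimal Asynchronous Federated Non-convex Bilevel Learning over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a space-air-ground integrated network must solve bilevel learning problems without a server, over changing links and at unequal speeds. We study such problems when both levels are non-convex and non-smooth, and the lower level must be stationary up to a tolerance $\delta$. We give a single-loop first-order method, \underline{A}synchronous \underline{t}racking with \underline{l}evel \underline{as}cent (Atlas). From a start that is nearly stationary for the lower level, and for most tolerances in $[\delta/2,\delta]$, it finds a feasible point with squared KKT residual $\epsilon$ in $\mathcal O((\tau+\chi)L\Delta^2/(\delta\epsilon))$ rounds. Here $\tau$ is the delay, $\chi$ the mixing time, $L$ the smoothness constant and $\Delta$ the initial objective gap. No constraint qualification and no bound on multipliers is assumed. We prove a matching lower bound for zero-respecting algorithms. For one prescribed tolerance, the rate $\mathcal O(1/\epsilon)$ holds under a constraint qualification and fails without one. The best previous bound under that qualification, for a single machine, was $\tilde{\mathcal O}(\epsilon^{-3/2})$.
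\end{abstract}

\begin{IEEEkeywords}
bilevel learning, federated learning, decentralized optimization, asynchrony, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{atellites}, aerial vehicles and ground devices in a space-air-ground integrated network (SAGIN) learn under difficult conditions. They have no common server, their links appear and disappear, and some compute much more slowly than others. Many of their tasks, including meta-learning and hyperparameter tuning, are bilevel. When the models are regularized neural networks, both levels are non-convex and non-smooth.

Liu, Yang, Zhu, Yang and Zhao \cite{argus} designed the algorithm Argus for this setting. Their Theorem~1 states an iteration complexity of $\mathcal O(1/\epsilon)$. Here and below, $\epsilon$ bounds a \emph{squared} residual. The theorem leaves three matters open.

First, it concerns a surrogate. The lower level is replaced by finitely many cutting planes, which are eventually frozen, and the residual does not measure whether the output solves the lower-level problem. Second, it makes assumptions about the run itself: the dual iterates must stay bounded, and the primal steps must stay bounded away from zero. Third, the bound after $T$ iterations contains a term of order $1/(\eta^2T)$, where $\eta$ is the step size. With $N$ agents, delay $\tau$ and spectral gap $1-\rho$, the conditions on $\eta$ make $1/\eta^2$ at least of order $N^2\tau^2(1-\rho)^{-2}+N^2(1-\rho)^{-4}$. They also require $\eta=\mathcal O(T^{-1/2})$, so that, as printed, this term does not tend to zero.

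Later work treats a non-convex lower level directly, through the constraint that its Moreau gap be at most $\delta$. The best KKT guarantee we know is due to Alcantara, Inoue and Takeda \cite{ivsp}. It is $\tilde{\mathcal O}(\epsilon^{-3/2})$, on one machine, for smooth objectives on compact convex sets, under a constraint qualification (CQ). They ask whether the rate can be improved and the CQ weakened. We do both, in the asynchronous and time-varying setting of \cite{argus}.

\textbf{Contribution.} Let $\chi\le\lceil 1/(1-\rho)\rceil$ be the mixing time of the network.
\begin{itemize}
\item We propose Atlas, in which each agent keeps one moving plane and sends one message per round. The tolerance is raised slowly during the run. For all but a small fraction of the tolerances it passes, Atlas finds a feasible approximate KKT point at rate $\mathcal O(1/\epsilon)$, with no CQ. The bound is linear in $\tau+\chi$ and independent of $N$ (Theorem~1(i)).
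\item Under a CQ, the rate $\mathcal O(1/\epsilon)$ holds for a prescribed tolerance and any start (Theorem~1(ii)). This improves the bound of \cite{ivsp} under its own hypotheses (Corollary~1).
\item For zero-respecting algorithms, we prove that the first bound is optimal jointly in accuracy, tolerance, smoothness, initial gap, delay and mixing time. We also prove that a prescribed tolerance without a CQ costs $\Omega(\epsilon^{-2})$ rounds (Theorem~2).
\end{itemize}

Section~II reviews earlier work and Section~III sets up the model. Section~IV describes Atlas, and Section~V states the results. Sections~VI and~VII conclude and list what remains open. The proofs are in the Appendix.

\begin{table}[ht]
\caption{Guarantees in terms of a squared residual $\epsilon$. The criteria differ; only the last three rows share one.}
\centering
\begin{tabular}{l|l|l|l|c|c|l}
\hline\hline
Work & Lower level & Criterion & Further condition & Async. & Dynamic & Rate\\
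\hline
Argus \cite{argus} & non-convex, non-smooth & frozen planes & bounded duals & $\checkmark$ & $\checkmark$ & $\epsilon^{-1}$ (stated)\\
FAB \cite{fab} & strongly convex & hypergradient & Lipschitz Hessians & $\times$ & $\checkmark$ & $\epsilon^{-3/2}$\\
SUN-DSBO \cite{sun} & non-convex & penalty (stochastic) & static network & $\times$ & $\times$ & $\epsilon^{-2}$\\
IVSP \cite{ivsp} & non-convex & KKT & CQ, one machine & $\times$ & $\times$ & $\epsilon^{-3/2}\log\frac1\epsilon$\\
\hline
Theorem 1(ii) & non-convex, non-smooth & KKT & CQ & $\checkmark$ & $\checkmark$ & $\epsilon^{-1}$\\
Theorem 1(i) & non-convex, non-smooth & KKT, most tolerances & small gap at start & $\checkmark$ & $\checkmark$ & $\epsilon^{-1}$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Bilevel Optimization}
The Moreau-gap formulation is due to Gao et al.\ \cite{gao}. Liu et al.\ \cite{meha} used it for non-convex, non-smooth lower levels. Their method MEHA follows the lower-level proximal point with one step per iteration, as Atlas does. Its guarantee is stationarity of a penalty function together with a small gap, and does not include complementarity. KKT points of the relaxed problem are the target of \cite{tsp}, in a stochastic setting, and of \cite{ivsp}. We know of no earlier lower bound that captures the dependence of this problem on the tolerance.

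\subsection{Decentralized Federated Learning}
SUN-DSBO \cite{sun} carries the penalty of \cite{meha} to static, synchronous networks. FAB \cite{fab} handles time-varying directed graphs, with more general weights than ours, but needs a strongly convex lower level.

Our communication step is gradient tracking \cite{next,diging}. The idea of moving a local state slowly toward the minimizer of a tracked model appears in Newton--Raphson consensus \cite{nrc}. For smooth single-level problems on time-varying networks, Huang and Yuan \cite{huang} determined the complexity up to logarithms. Like theirs, our lower bound splits the chain function of Carmon et al.\ \cite{carmon} between distant agents, following \cite{scaman}. We use the rotating star of Kovalev et al.\ \cite{kovalev}. The new step is to hide the chain in a lower-level objective so that no choice of multiplier avoids it.

\subsection{Polyhedral Approximation}
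Argus accumulates cutting planes, following \cite{adbo}. A plane is not a valid cut for a non-convex constraint, so we use it only as a local model inside an exact penalty. Such prox-linear steps are classical. They are known to give $\mathcal O(1/\epsilon)$ when the constraints are evaluated exactly and satisfy a CQ \cite{cgt,zuo}; see \cite{sharma} for a decentralized version. Recursive averaging of constraint models appears in \cite{cssca}. Boob, Deng and Lan \cite{lcpg} raise constraint levels to keep subproblems strictly feasible, and bound multipliers through a CQ or strong feasibility. Without a CQ, the usual guarantee is a Fritz John point \cite{jia}.

We raise the level for a different reason: a bounded monotone function can be steep on only a small set. This is the principle behind Struwe's monotonicity trick \cite{struwe}. A qualitative relative is the genericity of CQs in semialgebraic programming \cite{bolte}. Theorem~1(i) turns the principle into a complexity bound.

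\section{System Model}

\subsection{Network Model}
There are $N$ agents, and time is divided into rounds. In round $t$, agent $i$ hears from those $j$ with $W^t_{ij}>0$, where $W^t$ is a mixing matrix. We write $J$ for the $N\times N$ matrix with entries $1/N$, and $W^{t,s}=W^{t-1}\cdots W^s$, with $W^{t,t}=I$.

\subsection{Federated Learning Model}
Agent $i$ holds private losses $G_i$ and $g_i$. One \emph{evaluation} returns $\nabla G_i$ at one point, and $g_i,\nabla g_i$ at two points. It takes at most $\tau\ge1$ rounds, and an agent starts a new evaluation as soon as the last one returns. Its newest result is therefore at most $2\tau$ rounds old. Operations that do not touch the data take place in every round, and no agent waits for another. Subject to our assumptions, the delays and matrices may be adversarial.

\subsection{Problem Formulation}
Write $w=(x,y)\in\R^n\times\R^m$, $G=\frac1N\sum_iG_i$ and $g=\frac1N\sum_ig_i$. With its consensus constraints eliminated and its sums divided by $N$, the problem of \cite{argus} is
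\begin{equation}\label{bilevel}
\min_w\ F(w):=G(w)+R(w)\quad\text{s.t.}\quad y\in\argmin_z\ f(x,z):=g(x,z)+r(z).
\end{equation}
The convex functions $R$ and $r$ are known to all agents. We allow them to take the value $+\infty$, and we allow $R$ to depend on $y$. Let $\cD=\{w:R(w)+r(y)<\infty\}$.

\section{Proposed Algorithm: Atlas}

\subsection{Lower-Level Estimation}
Fix $\gamma>0$ such that each $g_i(x,\cdot)+\|\cdot\|^2/(2\gamma)$ is $\mu$-strongly convex. If the gradients are $L$-Lipschitz, the \emph{standard choice} $\gamma=1/(2L)$, $\mu=L$ always works. The Moreau gap is
\[
H(w)=f(x,y)-\min_z\Big\{f(x,z)+\frac{\|z-y\|^2}{2\gamma}\Big\}.
\]
Let $z_*(w)$ be the minimizer. Strong convexity gives
\begin{equation}\label{gap}
\frac\mu2\|y-z_*(w)\|^2\le H(w)\le\frac1{2\mu}\dist\big(0,\partial_yf(w)\big)^2,
\qquad \frac{y-z_*(w)}{\gamma}\in\partial_yf(x,z_*(w)).
\end{equation}
Thus $H(w)=0$ exactly when $y$ is stationary for the lower level. If $H(w)\le\delta$, then $y$ is within $\mathcal O(\sqrt\delta)$ of a point with a subgradient of norm $\mathcal O(\sqrt\delta)$. As in \cite{gao,tsp,ivsp}, we study the relaxation
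\begin{equation}\label{relaxed}
\min_{w\in\cD}F(w)\quad\text{s.t.}\quad H(w)\le\delta .
\end{equation}

For $p=(w,z)$, put
\[
h_i(p)=g_i(x,y)-g_i(x,z)-\frac{\|z-y\|^2}{2\gamma},\qquad U_i(p)=z+\frac1\beta\nabla_zh_i(p),\qquad\beta=\frac{9L^2}\mu,
\]
and let $h$ and $U$ be the averages over $i$. Then $H(w)=\psi(w)+r(y)$, where
\[
\psi(w)=\max_z\{h(w,z)-r(z)\},\qquad\nabla\psi(w)=\nabla_wh(w,z_*(w)).
\]
The point $z_*(w)$ is the fixed point of $z\mapsto\prox_{r/\beta}(U(w,z))$; see Lemma~1.

\subsection{Polyhedral Approximation}
An evaluation by agent $i$ at $\tilde p=(\tilde w,\tilde z)$ produces the \emph{packet}
\begin{equation}\label{packet}
\Big(\nabla G_i(\tilde w),\ \ h_i(\tilde p)+\langle\nabla h_i(\tilde p),\,\cdot-\tilde p\rangle,\ \ U_i(\tilde p)\Big).
\end{equation}
The middle entry is an affine function, stored through its coefficients. Each agent keeps an estimate $S_i^t=(a_i^t,\ell_i^t,u_i^t)$ of the average packet. Its model of the gap is
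\begin{equation}\label{model}
\hat z_i^t=\prox_{r/\beta}(u_i^t),\qquad\hat H_i^t(w)=\ell_i^t(w,\hat z_i^t)-r(\hat z_i^t)+r(y).
\end{equation}
It matters that planes are averaged, rather than function values. Stale values have errors of first order in the distance travelled. Stale planes have errors of second order, which the descent of the method can absorb.

\subsection{Asynchronous Decentralized Updating}
The parameters are a penalty $\Lambda\ge1$, numbers $s_0,\vartheta\ge0$, and a root-finding tolerance $\iota\ge0$. With a small constant $c_0$ and the mixing time $\chi$ of Assumption~2, set
\[
\alpha=\frac{c_0}{\tau+\chi},\qquad\kappa=\frac{\Lambda L}{c_0},\qquad s_t=s_0+\alpha\vartheta t .
\]
Besides $S_i^t$, agent $i$ stores a state $p_i^t=(w_i^t,z_i^t)$, a running average $P_i^t$ of its own packets, and an estimate $q_i^t$ of $\bar w^t=\frac1N\sum_jw_j^t$. It starts each evaluation at its current state. Let $Q_i^t$ be its newest packet and $\tilde p_i^t$ the point at which that packet was evaluated.

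\noindent\textbf{(1) The update of primal and dual variables.} For $\lambda\in[0,\Lambda]$, let
\[
w(\lambda)=\argmin_{w\in\cD}\Big\{\langle a_i^t,w\rangle+R(w)+\lambda\hat H_i^t(w)+\frac\kappa2\|w-q_i^t\|^2\Big\}.
\]
This is one proximal step. The agent finds $\lambda_i^t\in[0,\Lambda]$ and $\hat w_i^t=w(\lambda_i^t)$ such that
\begin{equation}\label{root}
\lambda_i^t>0\ \Rightarrow\ \hat H_i^t(\hat w_i^t)\ge s_t-\iota,\qquad
\lambda_i^t<\Lambda\ \Rightarrow\ \hat H_i^t(\hat w_i^t)\le s_t+\iota .
\end{equation}
Such a pair exists even for $\iota=0$. Indeed, these are then the optimality conditions of the strongly convex problem
\begin{equation}\label{sub}
\min_{w\in\cD}\ \langle a_i^t,w\rangle+R(w)+\Lambda\big(\hat H_i^t(w)-s_t\big)_++\frac\kappa2\|w-q_i^t\|^2,
\end{equation}
whose epigraph form satisfies Slater's condition.

\noindent\textbf{(2) Local averaging.}
\begin{equation}\label{damp}
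p_i^{t+1}=(1-\alpha)p_i^t+\alpha(\hat w_i^t,\hat z_i^t),\qquad P_i^{t+1}=(1-\alpha)P_i^t+\alpha Q_i^t .
\end{equation}

\noindent\textbf{(3) The update of the tracked plane.}
\begin{equation}\label{track}
q_i^{t+1}=\sum_jW_{ij}^tq_j^t+w_i^{t+1}-w_i^t,\qquad S_i^{t+1}=\sum_jW_{ij}^tS_j^t+P_i^{t+1}-P_i^t .
\end{equation}

\begin{algorithm}
\caption{Atlas}
\begin{algorithmic}
\STATE \textbf{Initialization:} take a common $w^0=(x^0,y^0)\in\cD$. Set $p_i^0=p^0:=(w^0,y^0)$ and $q_i^0=w^0$. Let $P_i^0$ be the packet \eqref{packet} at $p^0$. Obtain $S^0$ by mixing $P^0$ for $T_0\ge0$ rounds.
\FOR{$t=0,\dots,T-1$, at every agent $i$}
\STATE Form the model \eqref{model} and compute $(\hat w_i^t,\lambda_i^t)$ from \eqref{root};
\STATE Update by \eqref{damp}, exchange $(q_i^t,S_i^t)$ with neighbors, and update by \eqref{track}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

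\emph{Assumption 1.} There are closed convex sets $\cX\subseteq\R^n$ and $\cY\subseteq\R^m$, possibly the whole spaces, such that:

(a) $G_i$ and $g_i$ are $C^1$ near $\cX\times\cY$, with $L$-Lipschitz gradients on $\cX\times\cY$.

(b) $R$ and $r$ are proper, closed and convex, with domains in $\cX\times\R^m$ and $\cY$. Moreover, $F(w^0)-\inf_\cD F\le\Delta$.

(c) $1/\gamma\le2L$, and each $g_i(x,\cdot)+\|\cdot\|^2/(2\gamma)$ is $\mu$-strongly convex on $\cY$, where $0<\mu\le L$.

For the standard choice of $\gamma$, (c) follows from (a).

\emph{Assumption 2.} Every $W^t$ is doubly stochastic, and there is an integer $\chi\ge1$ with $\|W^{t+\chi,t}-J\|_2\le1/2$ for all $t$.

Assumption~2 of \cite{argus} implies this with $\chi=\lceil1/(1-\rho)\rceil$. Here the matrices need not be symmetric, and individual graphs need not be connected.

\emph{Definition 1.} (Stationarity gap) Let $R_\lambda(w)=R(w)+\lambda r(y)$ on $\cD$, and $R_\lambda=+\infty$ elsewhere. For $w\in\cD$ and $\lambda\ge0$, put
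\[
\cG(w,\lambda)=\dist\big(0,\ \nabla G(w)+\lambda\nabla\psi(w)+\partial R_\lambda(w)\big).
\]

\emph{Definition 2.} (Convergence metric) The KKT residual of \eqref{relaxed} is
\[
\Psi_\delta(w,\lambda)=\cG(w,\lambda)^2+L\lambda\big(\delta-H(w)\big)\quad\text{if }H(w)\le\delta,
\]
and $\Psi_\delta(w,\lambda)=+\infty$ otherwise. The consensus error is $\mathcal C_i^t=\|\hat w_i^t-\bar w^t\|^2$.

\emph{Definition 3.} (KKT pair with a window) For $0<\omega\le\delta$, we call $(w,\lambda)$ a $(\delta,\omega,\epsilon)$-KKT pair if $\cG(w,\lambda)^2\le\epsilon$, $H(w)\le\delta$, and either $\lambda=0$ or $H(w)\ge\delta-\omega$.

For $\omega=\delta$, this asks only for stationarity and feasibility. The errors of initialization and root finding enter through
\[
\cE=H(w^0)+\frac{\zeta^2}L+\alpha T\iota,\qquad\Gamma=\Delta+\Lambda\cE,
\]
where
\[
\zeta=\Big(1-\frac1{4\chi}\Big)^{T_0}\max_i\Big(\|\nabla G_i(w^0)-\nabla G(w^0)\|+\|\nabla g_i(w^0)-\nabla g(w^0)\|\Big).
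\]

\emph{Theorem 1.} (Iteration Complexity) Let Assumptions 1 and 2 hold. There are positive constants $c_0,c_1,C$, depending only on $L/\mu$ and hence absolute for the standard choice, such that the following holds for all $0<\omega\le\delta$, $\theta\in(0,1)$ and $\epsilon>0$.

(i) \emph{No constraint qualification.} Suppose that $\omega\le\Delta$ and $\cE\le c_1\theta\omega$. Run Atlas with
\[
\Lambda=\frac\Delta{c_1\theta\omega},\qquad\vartheta=\frac\omega{2\alpha T},\qquad s_0=\delta-\frac\omega2-\vartheta,\qquad
T\ge C(\tau+\chi)\Big(1+\frac{L\Delta^2}{\theta^2\omega\epsilon}\Big).
\]
Draw an agent $i$ and a tolerance $\delta'\in[\delta-\omega/2,\delta)$ uniformly and independently. Put $t=\lfloor2T(\delta'-\delta+\omega/2)/\omega\rfloor$. With probability at least $1-\theta$,
\[
\Psi_{\delta'}(\hat w_i^t,\lambda_i^t)+L^2\mathcal C_i^t\le\epsilon
\]
and $(\hat w_i^t,\lambda_i^t)$ is a $(\delta,\omega,\epsilon)$-KKT pair.

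(ii) \emph{Prescribed tolerance.} Suppose that, for some $\Lambda\ge1$ and $\varrho>0$,
\begin{equation}\label{cq}
\cG(w,\Lambda)\ge\varrho\quad\text{for all }w\in\cD\text{ with }H(w)\ge\delta-\omega .
\end{equation}
Let $\epsilon\le\min\{\varrho^2,\Lambda L\omega\}$. Run Atlas from any $w^0\in\cD$ with
\[
\vartheta=0,\qquad s_0=\delta-\frac\epsilon{4\Lambda L},\qquad T\ge C(\tau+\chi)\frac{\Lambda L\Gamma}{\theta\epsilon}.
\]
Then $\Psi_\delta(\hat w_i^t,\lambda_i^t)+L^2\mathcal C_i^t\le\epsilon$ for at least a fraction $1-\theta$ of the pairs $(i,t)$.

\emph{Discussion:} The run in (i) does not depend on $\delta'$. One run therefore serves the whole interval: outside a set of tolerances of relative length at most $2\theta$, at least half of the agents succeed.

The condition on $\cE$ does not involve $\epsilon$. The term $\zeta^2/L$ is made small by $T_0$ equal to $\chi$ times a logarithm. By \eqref{gap}, $H(w^0)$ is small whenever $y^0$ is nearly stationary for the single-level problem $\min f(x^0,\cdot)$. We treat such a start as given and do not count its cost.

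\emph{Corollary 1.} Take the setting of \cite{ivsp}: $N=1$, the sets $\cX,\cY$ are compact, $R,r$ are their indicators, and $1/\gamma$ exceeds a weak-convexity modulus of $g(x,\cdot)$. Assume their CQ, namely $0\notin\nabla\psi(w)+N_{\cX\times\cY}(w)$ whenever $H(w)\ge\delta$. For every sufficiently large fixed $\Lambda$, Atlas produces a pair with $\Psi_\delta\le\epsilon$ using $\mathcal O(1/\epsilon)$ evaluations and $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ projections.

In the unsquared accuracy $\varepsilon=\sqrt\epsilon$ of \cite{ivsp}, this lowers the number of evaluations from $\tilde{\mathcal O}(\varepsilon^{-3})$ to $\mathcal O(\varepsilon^{-2})$, and the point is exactly feasible. Their method, unlike ours, finds its penalty adaptively.

The next corollary treats the surrogate of \cite{argus}, provided that the frozen planes have been shared among all agents.

\emph{Corollary 2.} Let $\Pi\ni w^0$ be a polyhedron known to all agents, with indicator $I_\Pi$. Run Atlas with $g_i=0$, $r=0$, $R+I_\Pi$ in place of $R$, the standard $\gamma$, $\Lambda=1$ and $\iota=0$. Then every $\hat w_i^t$ lies in $\Pi$, and
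\[
\frac1{NT}\sum_{i,t}\Big[\dist\big(0,\nabla G(\hat w_i^t)+\partial(R+I_\Pi)(\hat w_i^t)\big)^2+L^2\mathcal C_i^t\Big]\le\frac{C(\tau+\chi)(L\Delta+\zeta^2)}T .
\]

\emph{Definition 4.} (Zero-respecting algorithm, after \cite{carmon}) An agent \emph{knows} a coordinate of $x$ if that coordinate is nonzero in $x^0$, or in a gradient or message the agent has received. An algorithm is \emph{zero-respecting} if the queries, messages and outputs of each agent vanish in every coordinate of $x$ that it does not know.

Atlas is zero-respecting when $R=r=0$. The definition places no limit on the size of messages or on local computation.

\emph{Theorem 2.} (Communication Complexity) In Atlas, each agent sends $3n+5m+1$ numbers to each neighbor per round. Conversely, there is an absolute $c_2>0$ with the following property. Let $0<\omega\le\delta\le\Delta$, $\tau\ge1$, $\chi\ge3$ and $\gamma=1/(2L)$.

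(i) If $\epsilon\le c_2L\Delta$, there is an instance on which every zero-respecting algorithm needs at least
\[
c_2(\tau+\chi)\frac{L\Delta^2}{\omega\epsilon}
\]
rounds before any agent outputs a $(\delta,\omega,\epsilon)$-KKT pair.

(ii) If $\epsilon\le c_2L\delta$, there is an instance on which every zero-respecting algorithm needs at least $c_2(\tau+\chi)L^2\Delta^2/\epsilon^2$ rounds before any agent outputs a pair with $\Psi_\delta\le\epsilon$.

Both instances satisfy Assumptions 1 and 2 and have $R=r=0$. In both, $y^0$ is a global minimizer of $f(x^0,\cdot)$, and the matrices are symmetric with $\|W^t-J\|_2\le1-1/\chi$.

\emph{Discussion:} For fixed $\theta$, part (i) matches Theorem~1(i) up to a constant factor and the cost of initialization. A pair with $\Psi_{\delta'}\le\epsilon$ for some $\delta'\le\delta$ is a $(\delta,\delta,\epsilon)$-KKT pair. Hence, for $\omega=\delta$, the bound on $\Psi_{\delta'}$ is optimal too. Part (ii) shows that the exceptional tolerances in Theorem~1(i) cannot be removed.

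\emph{Theorem 3.} (Computational Complexity) In each round, an agent of Atlas starts at most one evaluation, performs $\mathcal O(n+m)$ operations per neighbor, applies $\prox_{r/\beta}$ once, and solves \eqref{root}. If $R$ and $r$ are nonnegative multiples of $\|x\|_1$ and $\|y\|_1$, then \eqref{root} with $\iota=0$ takes $\mathcal O((n+m)\log(n+m))$ operations. If they are the indicators of compact sets $\cX$ and $\cY$, it takes $\mathcal O(\log(2+1/\iota))$ projections, with a constant that depends on the instance but not on $t$ or $T$.

\section{Conclusion}
We have determined the number of rounds that zero-respecting methods need for relaxed non-convex bilevel learning with delays and changing links. For KKT pairs with window $\omega$, it is $\Theta((\tau+\chi)L\Delta^2/(\omega\epsilon))$, apart from initialization. Atlas attains this bound with one message per round, allows non-smooth terms at both levels, and needs no assumption on its own iterates.

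\section{Future Directions}
Our guarantees concern lower-level stationarity, not global optimality. The lower bounds cover zero-respecting algorithms only. We have not optimized the dependence on $\theta$ or $L/\mu$, and we do not know the exact complexity of a prescribed tolerance without a CQ. Atlas uses exact evaluations and known problem constants. Stochastic and adaptive versions, and an experimental study, remain to be done.

\begin{thebibliography}{99}
\bibitem{argus} Y. Liu, K. Yang, Y. Zhu, K. Yang, and H. Zhao, ``Argus: Federated non-convex bilevel learning over 6G space-air-ground integrated network,'' arXiv:2505.09106, 2025.
\bibitem{ivsp} J. H. Alcantara, M. Inoue, and A. Takeda, ``Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity,'' arXiv:2609.39736, 2026.
\bibitem{fab} Y. Ma, X. Wang, W. Yao, and J. Zhang, ``FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs,'' arXiv:2605.06328, 2026.
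\bibitem{sun} Y. Ma, X. Wang, W. Yao, and J. Zhang, ``SUN-DSBO: A structured unified framework for nonconvex decentralized stochastic bilevel optimization,'' arXiv:2601.22682, 2026.
\bibitem{gao} L. L. Gao, J. J. Ye, H. Yin, S. Zeng, and J. Zhang, ``Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs,'' arXiv:2306.16761, 2023.
\bibitem{meha} R. Liu, Z. Liu, W. Yao, S. Zeng, and J. Zhang, ``Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy,'' in \emph{ICML}, 2024.
\bibitem{tsp} S. Lu, ``TSP: A two-sided smoothed primal-dual method for nonconvex bilevel optimization,'' in \emph{ICML}, 2025.
\bibitem{next} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 2, 2016.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
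\bibitem{nrc} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, ``Newton--Raphson consensus for distributed convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{huang} X. Huang and K. Yuan, ``Optimal complexity in non-convex decentralized learning over time-varying networks,'' arXiv:2211.00533, 2022.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' arXiv:1702.08704, 2017.
\bibitem{kovalev} D. Kovalev, E. Gasanov, P. Richt\'arik, and A. Gasnikov, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' arXiv:2106.04469, 2021.
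\bibitem{adbo} Y. Jiao, K. Yang, T. Wu, D. Song, and C. Jian, ``Asynchronous distributed bilevel optimization,'' in \emph{ICLR}, 2023.
\bibitem{cgt} C. Cartis, N. I. M. Gould, and Ph. L. Toint, ``On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming,'' \emph{SIAM J. Optim.}, vol. 21, 2011.
\bibitem{zuo} S. Zuo, Q. Lin, W. Liu, and Y. Xu, ``First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization,'' arXiv:2611.19887, 2026.
\bibitem{sharma} S. D. Sharma, B. M. Idrees, L. Arora, and K. Rajawat, ``Decentralized stochastic constrained optimization via prox-linearization,'' arXiv:2601.20345, 2026.
\bibitem{cssca} A. Liu, V. K. N. Lau, and B. Kananian, ``Stochastic successive convex approximation for non-convex constrained stochastic optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
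\bibitem{lcpg} D. Boob, Q. Deng, and G. Lan, ``Level constrained first order methods for function constrained optimization,'' arXiv:2205.08011, 2022.
\bibitem{jia} Z. Jia and B. Grimmer, ``First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points,'' arXiv:2212.00927, 2022.
\bibitem{struwe} M. Struwe, ``The existence of surfaces of constant mean curvature with free boundaries,'' \emph{Acta Math.}, vol. 160, 1988.
\bibitem{bolte} J. Bolte, A. Hochart, and E. Pauwels, ``Qualification conditions in semialgebraic programming,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\end{thebibliography}

\section{Appendix}
Dividing all objectives and levels by $L$, and multiplying $\gamma$ by $L$, leaves the points and multipliers of Atlas unchanged. We therefore take $L=1$ throughout.

\subsection{Proof of Theorem 1}
The letter $C$ denotes constants that depend only on $\mu$, and $A\lesssim B$ means $A\le CB$. We assume $c_0\le1/8$ and decrease $c_0$ finitely many times. Until $c_0$ is fixed at the end of Lemma~5, the constants $C$ do not depend on it. By convexity, $w_i^t,\bar w^t\in\cD$ and $z_i^t\in\cY$.

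For $v=(v_1,\dots,v_N)$, and for a sequence $(v^t)$ of such arrays, define
\[
|v|_k=\Big(\frac1N\sum_i\|v_i\|^k\Big)^{1/k},\qquad\|v\|_T=\Big(\sum_{t=0}^{T-1}|v^t|_4^2\Big)^{1/2},\qquad\dot v^t=v^{t+1}-v^t .
\]
A single vector is identified with the constant array. Fourth moments are used because the error of a plane is quadratic in distance; they keep $N$ out of the bounds. Put
\[
z_*^t=z_*(\bar w^t),\qquad p_*^t=(\bar w^t,z_*^t),\qquad X=\|\hat w-\bar w\|_T,\qquad E=\sqrt{\cE/\alpha}.
\]
For $t<0$, set $p_i^t=\tilde p_i^t=p^0$, $p_*^t=p_*^0$ and $Q^t=P^0$.

\subsubsection{Lemma 1 (Regularity of the Gap)}
On $\cX\times\cY\times\cY$, each $\nabla h_i$ is $6$-Lipschitz. With $\sigma=\sqrt{1-\mu^2/9}<1$,
\begin{equation}\label{contract}
\|U_i(w,z)-U_i(w',z')\|\le\sigma\|z-z'\|+\|w-w'\| .
\end{equation}
The maps $z_*$ and $\nabla\psi$ are $C$-Lipschitz, and
\[
|\psi(w')-\psi(w)-\langle\nabla\psi(w),w'-w\rangle|\lesssim\|w'-w\|^2 .
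\]

\begin{proof}
The three terms of $h_i$ have gradients with Lipschitz constants at most $1$, $1$ and $4$. The map $-\nabla_zh_i(w,\cdot)$ is $\mu$-strongly monotone and $3$-Lipschitz. Since $1-2\mu/\beta+9/\beta^2=\sigma^2$ and $6/\beta\le1$, we obtain \eqref{contract}.

The optimality condition $\nabla_zh(w,z_*)\in\partial r(z_*)$ says that $z_*=\prox_{r/\beta}(U(w,z_*))$. Proximal maps are nonexpansive, so $z_*$ is $(1-\sigma)^{-1}$-Lipschitz. Hence $w\mapsto\nabla_wh(w,z_*(w))$ is $C$-Lipschitz. Finally,
\[
h(w',z_*(w))-h(w,z_*(w))\le\psi(w')-\psi(w)\le h(w',z_*(w'))-h(w,z_*(w')).
\]
Both ends are within $C\|w'-w\|^2$ of $\langle\nabla_wh(w,z_*(w)),w'-w\rangle$.
\end{proof}

\subsubsection{Lemma 2 (Tracking)}
Let $\nu_j=2(1-\frac1{4\chi})^j$, so that $\sum_{j\ge0}\nu_j=8\chi$ and $\nu_j\le2(1-2\alpha)^j$. For $k\in\{2,4\}$,
\begin{equation}\label{mix}
|(W^{t,s}-J)v|_k\le\nu_{t-s}|v|_k .
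\end{equation}
There are weights $\pi_j\ge0$ with $\sum_{j\ge1}\pi_j\le1+16c_0$ and $\sum_{j\ge1}\pi_j(1+\alpha j)^2\lesssim1$ such that, for every $t\ge0$ and every array $v$,
\begin{equation}\label{kernel}
|S^t-Jv|_k\le\nu_t|S^0-JS^0|_k+\sum_{j\ge1}\pi_j|Q^{t-j}-v|_k .
\end{equation}
This remains true if one fixed linear map is applied to every $S_i^s$ and $Q_i^s$.

\begin{proof}
Let $j=t-s$. The matrix $W^{t,s}-J$ has $\ell_2$ operator norm at most $2^{-\lfloor j/\chi\rfloor}\le2^{1-j/\chi}$, and $\ell_\infty$ operator norm at most $2$. By Riesz--Thorin interpolation, its $\ell_4$ operator norm is at most the geometric mean $2\cdot2^{-j/(2\chi)}\le\nu_j$. This proves \eqref{mix} for scalar entries. For vector entries, apply the scalar bound to $\langle v_i,\xi\rangle$ with $\xi$ standard Gaussian, and take expectations of $k$th powers.

Unrolling \eqref{track} and using $JS^t=JP^t$ gives
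\begin{align*}
S^t-Jv={}&(W^{t,0}-J)(S^0-JS^0)+J(P^t-v)\\
&+\alpha\sum_{j=1}^t(W^{t,t-j+1}-J)\big[(Q^{t-j}-v)-(P^{t-j}-v)\big].
\end{align*}
By \eqref{damp}, $P^s-v=\sum_{l\ge1}\varpi_l(Q^{s-l}-v)$, where $\varpi_l=\alpha(1-\alpha)^{l-1}$. Thus \eqref{kernel} holds with
\[
\pi_j=\varpi_j+\alpha\nu_{j-1}+\alpha\sum_{l=1}^{j-1}\nu_{l-1}\varpi_{j-l}.
\]
These weights sum to $1+16\alpha\chi\le1+16c_0$. Since $\sum_{l\ge1}(1-2\alpha)^{l-1}(1-\alpha)^{-l}=1/\alpha$, we have $\pi_j\le5\varpi_j$, which gives the moment bound. The last claim holds because the recursions are linear.
\end{proof}

\subsubsection{Lemma 3 (Accumulated Errors)}
Define
\[
e_i^t=\|a_i^t-\nabla G(\bar w^t)\|+\|\nabla\ell_i^t-\nabla h(p_*^t)\|+\|u_i^t-U(p_*^t)\|+|\ell_i^t(p_*^t)-h(p_*^t)|^{1/2}+\sqrt\iota .
\]
If $c_0$ is small enough, then $\|q-\bar w\|_T\le24c_0X$ and $\|e\|_T\lesssim X+E$.

\begin{proof}
We use Minkowski's inequality and Young's convolution inequality repeatedly. In particular,
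\begin{equation}\label{filter}
v^{t+1}=(1-\alpha)v^t+\alpha b^t\quad\Longrightarrow\quad\|v\|_T\le|v^0|_4/\sqrt\alpha+\|b\|_T .
\end{equation}

\emph{Step 1: the states.} Apply \eqref{filter} to $v=w-\bar w$, with $b=(I-J)(\hat w-\bar w)$ and $v^0=0$. Together with \eqref{damp} and Lemma~1, this gives
\[
\|w-\bar w\|_T\le2X,\qquad\|\dot w\|_T\le3\alpha X,\qquad\|\dot{\bar w}\|_T\le\alpha X,\qquad\|\dot p_*\|_T\lesssim\alpha X .
\]
Since $q^t-\bar w^t=\sum_{j=1}^t(W^{t,t-j+1}-J)\dot w^{t-j}$, the bound \eqref{mix} yields $\|q-\bar w\|_T\le24\alpha\chi X\le24c_0X$.

Let $Z=\|u-U(p_*)\|_T$. Nonexpansiveness gives $\|\hat z-z_*\|_T\le Z$. By \eqref{gap}, $\|y^0-z_*^0\|\lesssim\sqrt\alpha E$. Apply \eqref{filter} to $v=z-z_*$, with $b=\hat z-z_*-\dot z_*/\alpha$. We get
\[
\|z-z_*\|_T\le Z+C(X+E),\qquad\|\dot z\|_T\lesssim\alpha(Z+X+E).
\]

\emph{Step 2: stale points.} Let $\tilde p^{[j]}$ be the sequence $t\mapsto\tilde p^{t-j}$. Decompose
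\[
\tilde p^{t-j}-p_*^t=(\tilde p^{t-j}-p^{t-j})+(p^{t-j}-p_*^{t-j})+(p_*^{t-j}-p_*^t).
\]
For each agent and each block, the first term is bounded by the sum of the norms of the preceding $2\tau$ increments. The third term is a sum of $j$ increments of $p_*$. In the second term, negative times contribute nothing to the $w$-block and at most $\sqrt j\,\|y^0-z_*^0\|\lesssim\sqrt{\alpha j}\,E$ to the $z$-block. Since $\alpha\tau\le c_0$, Step~1 gives
\begin{equation}\label{lag}
\|\tilde w^{[j]}-\bar w\|_T\lesssim(1+\alpha j)X,\qquad
\|\tilde z^{[j]}-z_*\|_T\le(1+Cc_0)Z+C(1+\alpha j)(X+E).
\end{equation}

\emph{Step 3: the vector entries.} By \eqref{mix}, each of $a^0$, $\nabla\ell^0$ and $u^0$ is within $C\zeta\le C\sqrt\alpha E$ of its mean in $|\cdot|_4$. Also $\sum_t\nu_t^2\lesssim1/\alpha$. For each $t$, apply \eqref{kernel} to the entry $u$, with $k=4$ and $v_i=U_i(p_*^t)$. By \eqref{contract} and \eqref{lag},
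\[
Z\le\sigma(1+16c_0)(1+Cc_0)Z+C(X+E).
\]
For small $c_0$, the coefficient of $Z$ on the right is at most $(1+\sigma)/2$. Hence $Z\lesssim X+E$, and
\begin{equation}\label{lagp}
\|\tilde p^{[j]}-p_*\|_T\lesssim(1+\alpha j)(X+E).
\end{equation}
Now apply \eqref{kernel} to $a$ with $v_i=\nabla G_i(\bar w^t)$, and to $\nabla\ell$ with $v_i=\nabla h_i(p_*^t)$. By \eqref{lagp} and the Lipschitz bounds, the first two terms of $e$ also have norm $\lesssim X+E$.

\emph{Step 4: the values.} Fix $t$. Apply \eqref{kernel} with $k=2$ and $v_i=h_i(p_*^t)$, using the linear map that evaluates a plane at $p_*^t$. By Lemma~1, the term with lag $j$ is at most $3\pi_j|\tilde p^{t-j}-p_*^t|_4^2$.

All initial planes vanish at $p^0$, because $h_i(p^0)=0$. By Cauchy--Schwarz, the initial term is therefore at most
\[
C\nu_t\zeta\|p_*^t-p^0\|\lesssim\nu_t\big(\zeta^2+\|y^0-z_*^0\|^2+t\|\dot p_*\|_T^2\big)\lesssim\nu_t(\alpha E^2+t\alpha^2X^2).
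\]
Sum over $t$, using $\sum\nu_t\le1/\alpha$, $\sum t\nu_t\le1/\alpha^2$ and \eqref{lagp}. We obtain
\[
\sum_{t<T}|\ell^t(p_*^t)-h(p_*^t)|_2\lesssim(X+E)^2 .
\]
The left side is the squared $\|\cdot\|_T$ norm of the fourth term of $e$. The fifth term has squared norm $T\iota\le E^2$.
\end{proof}

By \eqref{root}, we can add to $\hat H_i^t$ a constant of modulus at most $\iota$ so that \eqref{root} holds with $\iota=0$. From now on $\hat H_i^t$ includes this constant. Then $\hat w_i^t$ is the exact minimizer of \eqref{sub}.

\subsubsection{Lemma 4 (Accuracy of the Plane)}
For all $w\in\cD$,
\[
|\hat H_i^t(w)-H(w)|\lesssim(e_i^t)^2+\|w-\bar w^t\|^2 .
\]

\begin{proof}
Drop the indices. Apart from the added constant, $\hat H(w)-H(w)$ equals
\[
[\ell(p_*)-h(p_*)]+\langle\nabla\ell-\nabla h(p_*),(w-\bar w,\hat z-z_*)\rangle-[\psi(w)-\psi(\bar w)-\langle\nabla\psi(\bar w),w-\bar w\rangle]-B,
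\]
where $B=r(\hat z)-r(z_*)-\langle\nabla_zh(p_*),\hat z-z_*\rangle$. The first three terms obey the bound, by Lemma~1 and $\|\hat z-z_*\|\le e$. For the last one, note that $\nabla_zh(p_*)=\beta(U(p_*)-z_*)\in\partial r(z_*)$ and $\beta(u-\hat z)\in\partial r(\hat z)$. Convexity gives
\[
0\le B\le\beta\langle(u-\hat z)-(U(p_*)-z_*),\hat z-z_*\rangle\le\beta e^2.\qedhere
\]
\end{proof}

\subsubsection{Lemma 5 (Descending Inequality)}
Let $\phi_i^t=\min\{(H(\hat w_i^t)-s_t)_+,\vartheta\}$. If $c_0$ is small enough, then
\[
(X+E)^2+\frac1N\sum_{i,t}\phi_i^t\lesssim\frac\Gamma{\alpha\Lambda}.
\]

\begin{proof}
Define
\begin{align*}
\Phi(w,s)&=F(w)+\Lambda(H(w)-s)_+,\\
\hat\Phi_i^t(w)&=G(\bar w^t)+\langle a_i^t,w-\bar w^t\rangle+R(w)+\Lambda(\hat H_i^t(w)-s_t)_+,\\
b_i^t&=\|q_i^t-\bar w^t\|+\sqrt{c_0}\,\big(e_i^t+\|\hat w_i^t-\bar w^t\|\big).
\end{align*}
Lemma~3 gives $\|b\|_T\lesssim\sqrt{c_0}(X+E)$. We omit $t$ where it is fixed. By Lemma~4 and $1\le\Lambda=c_0\kappa$,
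\begin{equation}\label{err}
|\hat\Phi_i(w)-\Phi(w,s_t)|\lesssim c_0\kappa\big(e_i^2+\|w-\bar w\|^2\big).
\end{equation}
Strong convexity of \eqref{sub} gives, for $w\in\cD$,
\begin{equation}\label{three}
\hat\Phi_i(\hat w_i)+\frac\kappa2\|\hat w_i-q_i\|^2+\frac\kappa2\|w-\hat w_i\|^2\le\hat\Phi_i(w)+\frac\kappa2\|w-q_i\|^2 .
\end{equation}

\emph{Step 1: second moments control fourth moments.} Add \eqref{three} for agent $i$ at $w=\hat w_j$ to \eqref{three} for agent $j$ at $w=\hat w_i$. After \eqref{err} is applied, the values of $\Phi$ cancel, leaving
\[
\|\hat w_i-\hat w_j\|^2\le C(b_i^2+b_j^2)+\langle q_i-q_j,\hat w_i-\hat w_j\rangle .
\]
Hence $\|\hat w_i-\hat w_j\|\lesssim b_i+b_j$. Average the triangle inequality over $j$, and then take fourth moments over $i$. This gives $|\hat w-\bar w|_4\le|\hat w-\bar w|_2+C|b|_4$.

Let $X_2^2=\sum_{t<T}|\hat w^t-\bar w^t|_2^2$. Then $X\le X_2+C\sqrt{c_0}(X+E)$. For small $c_0$,
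\begin{equation}\label{moments}
X+E\le2(X_2+E).
\end{equation}

\emph{Step 2: descent.} Taking $w=\bar w$ in \eqref{three} and using \eqref{err}, we get
\[
\Phi(\hat w_i,s_t+\vartheta)=\Phi(\hat w_i,s_t)-\Lambda\phi_i\le\Phi(\bar w,s_t)-\Lambda\phi_i-\frac\kappa2\|\hat w_i-\bar w\|^2+C\kappa b_i^2 .
\]
The function $\Phi$ is the maximum of $F(w)$ and $F(w)+\Lambda(\psi(w)+r(y)-s)$. By Lemma~1, $\Phi(w,s)+C\Lambda\|w-\bar w^t\|^2$ is therefore jointly convex on $\cD\times\R$, for a suitable $C$. Moreover,
\[
(\bar w^{t+1},s_{t+1})=(1-\alpha)(\bar w^t,s_t)+\frac\alpha N\sum_i(\hat w_i^t,s_t+\vartheta).
\]
Jensen's inequality and $\Lambda\|\hat w_i-\bar w\|^2\le\kappa b_i^2$ now give
\[
\Phi(\bar w^{t+1},s_{t+1})\le\Phi(\bar w^t,s_t)-\frac{\alpha\Lambda}N\sum_i\phi_i^t-\frac{\alpha\kappa}2|\hat w^t-\bar w^t|_2^2+C\alpha\kappa|b^t|_4^2 .
\]
Sum over $t$. Since $\Phi\ge\inf_\cD F$ and $s_0\ge0$, the bound \eqref{moments} yields
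\[
\frac{\alpha\kappa}2X_2^2+\frac{\alpha\Lambda}N\sum_{i,t}\phi_i^t\le\Delta+\Lambda H(w^0)+Cc_0\alpha\kappa(X_2^2+E^2).
\]
Fix $c_0$ so that, in addition, $Cc_0\le1/4$ here. Since $c_0\alpha\kappa E^2=\Lambda\cE$, the left side is $\lesssim\Gamma$. The claim follows from \eqref{moments}, $\kappa\ge\Lambda$ and $E^2\le\Gamma/(\alpha\Lambda)$.
\end{proof}

The constant $c_0$ is now fixed and depends only on $\mu$, so later constants may depend on it.

\subsubsection{Lemma 6 (Average Residuals)}
Let $\E$ denote the mean over all pairs $(i,t)$ with $0\le t<T$. There are numbers $d_i^t\ge0$ such that
\begin{equation}\label{compl}
\lambda_i^t>0\ \Rightarrow\ H(\hat w_i^t)\ge s_t-d_i^t,\qquad\lambda_i^t<\Lambda\ \Rightarrow\ H(\hat w_i^t)\le s_t+d_i^t,
\end{equation}
and
\begin{equation}\label{master}
\E\big[\cG(\hat w_i^t,\lambda_i^t)^2+\mathcal C_i^t\big]\lesssim\frac{\Lambda\Gamma}{\alpha T},\qquad
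\E\big[d_i^t+\phi_i^t\big]\lesssim\frac\Gamma{\Lambda\alpha T}.
\end{equation}

\begin{proof}
Take $d_i^t=|\hat H_i^t(\hat w_i^t)-H(\hat w_i^t)|$. Then \eqref{compl} follows from the exact form of \eqref{root}. The second bound in \eqref{master} follows from Lemmas 3--5.

Since $\hat w=w(\lambda)$, we have $-a-\lambda\nabla_w\ell-\kappa(\hat w-q)\in\partial R_\lambda(\hat w)$. Therefore
\begin{align*}
\cG(\hat w,\lambda)&\le\|\nabla G(\hat w)-a\|+\Lambda\|\nabla\psi(\hat w)-\nabla_w\ell\|+\kappa\|\hat w-q\|\\
&\lesssim\Lambda\big(e+\|\hat w-\bar w\|+\|q-\bar w\|\big).
\end{align*}
By Lemma~3, the first mean in \eqref{master} is $\lesssim\Lambda^2(X+E)^2/T$. Lemma~5 completes the proof.
\end{proof}

\subsubsection{Proof of Theorem 1}
\begin{proof}
(i) Take $c_1\le1$, so that $\Lambda\ge1$. The hypothesis on $\cE$ gives $\Gamma\le2\Delta$. The bound on $T$ ensures $\alpha T\ge2$, so $\vartheta\le\omega/4$ and $s_0\ge0$. The pair $(i,t)$ is uniformly distributed, and
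\[
s_t+\vartheta\le\delta'\le s_t+2\vartheta .
\]
By \eqref{master} and Markov's inequality,
\[
\Pr\big(d_i^t+\phi_i^t\ge\vartheta\big)\le\frac{C\Gamma}{\Lambda\alpha T\vartheta}=\frac{2C\Gamma}{\Lambda\omega}\le4Cc_1\theta .
\]
Fix $c_1$ so that this is at most $\theta/2$.

Outside this event we have $\phi_i^t<\vartheta$, so $H(\hat w_i^t)<s_t+\vartheta\le\delta'<\delta$. If also $\lambda_i^t>0$, then \eqref{compl} gives
\[
H(\hat w_i^t)\ge s_t-\vartheta\ge\delta-\omega/2-2\vartheta\ge\delta-\omega .
\]
Whether or not $\lambda_i^t$ vanishes, it follows that
\[
\lambda_i^t\big(\delta'-H(\hat w_i^t)\big)\le3\Lambda\vartheta\lesssim\frac\Delta{\theta\alpha T}\le\frac{\Delta^2}{\theta^2\omega\alpha T}.
\]
By Markov's inequality again, outside a further event of probability at most $\theta/2$,
\[
\cG(\hat w_i^t,\lambda_i^t)^2+\mathcal C_i^t\lesssim\frac{\Lambda\Gamma}{\theta\alpha T}\lesssim\frac{\Delta^2}{\theta^2\omega\alpha T}.
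\]
For the stated $T$, both quantities are at most $\epsilon/2$.

(ii) We have $s_0\ge0$, because $\epsilon\le\Lambda\omega\le\Lambda\delta$. By \eqref{master} and Markov's inequality, at least a fraction $1-\theta$ of the pairs satisfy
\[
\cG(\hat w_i^t,\lambda_i^t)^2+\mathcal C_i^t\le\epsilon/2,\qquad d_i^t\le\epsilon/(4\Lambda).
\]
Take such a pair. If $\lambda_i^t>0$, then \eqref{compl} gives $H(\hat w_i^t)\ge\delta-\epsilon/(2\Lambda)\ge\delta-\omega$. Thus $\lambda_i^t=\Lambda$ would contradict \eqref{cq}. So $\lambda_i^t<\Lambda$, and \eqref{compl} gives $H(\hat w_i^t)\le\delta$. Finally, $\lambda_i^t(\delta-H(\hat w_i^t))\le\epsilon/2$.
\end{proof}

\subsubsection{Proof of Corollaries 1 and 2}
\begin{proof}
In Corollary~1, Assumption~1(c) holds after enlarging $L$. On the compact set $\cX\times\cY$, the function $H$ is continuous, and $w\mapsto\dist(0,\nabla\psi(w)+N_{\cX\times\cY}(w))$ is lower semicontinuous. The latter is positive on $\{H\ge\delta\}$. By compactness, it is at least some $\varsigma>0$ on $\{H\ge\delta-\omega\}$, for some $\omega\in(0,\delta]$. On that set $\cG(w,\Lambda)\ge\Lambda\varsigma-\max\|\nabla G\|$, so \eqref{cq} holds for all large $\Lambda$. Apply Theorem~1(ii) and Theorem~3 with $\tau=\chi=1$, $\theta=1/2$ and $\iota=1/T$.

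In Corollary~2, we have $H=\psi=0$, so $\cG$ is the displayed distance and $\Gamma=\Delta+\zeta^2$. The claim is the first bound in \eqref{master}.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
The entries $q,a,\ell,u$ have $n+m$, $n+m$, $n+2m+1$ and $m$ coordinates, which gives the message size. We turn to the lower bounds. Symbols introduced below are local to this proof.

\emph{Step 1: the chain.} Let $\mathsf u(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\mathsf u(s)=0$ otherwise. Let $\mathsf v(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. For $\xi\in\R^K$, define the \emph{links}
\[
\Theta_1=-\mathsf u(1)\mathsf v(\xi_1),\qquad
\Theta_k=\mathsf u(-\xi_{k-1})\mathsf v(-\xi_k)-\mathsf u(\xi_{k-1})\mathsf v(\xi_k)\quad(2\le k\le K),
\]
and put $\Theta=\sum_k\Theta_k$. We use two facts from \cite[Lemmas 1 and 2]{carmon}. The functions $\mathsf u,\mathsf v$ are smooth and bounded, with bounded first and second derivatives. Also, $\|\nabla\Theta(\xi)\|>1$ whenever $\xi_K=0$.

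Links of the same parity involve disjoint coordinates. So there is an absolute $C_1\ge1$ such that the sum of the odd links, and that of the even links, has modulus at most $C_1K$, gradient norm at most $C_1\sqrt K$, and Hessian norm at most $C_1$.

\emph{Step 2: the instance.} Take $N=3\lfloor\chi/3\rfloor$ agents in three equal groups. Let $\Theta^{(i)}$ be the sum of the odd links in the first group, zero in the second, and the sum of the even links in the third. Set
\[
a=24\sqrt\delta,\quad V=24\sqrt\Delta,\quad b=\frac{3\omega}{\sqrt\delta},\quad\eta=\frac bV,\quad\nu=4+2\eta,\quad
m_0=\sqrt{\nu(\delta-\omega)}-2b,\quad B=\frac{\sqrt\Delta}{144}.
\]
Then $\eta\le b/a\le1/8$, $ab=72\omega$, $BV=\Delta/6$ and $4\le\nu\le9$. Let
\[
K_*=\frac{\Delta^2}{72(1152C_1)^2\,\omega\epsilon},\qquad K=\lceil K_*\rceil-1 .
\]
For small $c_2$, the conditions $\epsilon\le c_2\Delta$ and $\omega\le\Delta$ give $K_*\ge4$, $\sqrt\epsilon\le B/2$ and $8a\sqrt\epsilon\le\Delta/24$.

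Choose functions $M,G_0$ on $\R$ with
\[
M'(v)=m_0+\eta v+\tfrac18\min\{v,0\},\qquad G_0'(v)=\min\big\{0,\,-B+\tfrac12(v-4V)_+\big\}.
\]
With $x=(x_0,\xi)\in\R\times\R^K$ and $y\in\R$, define
\begin{gather*}
G_i(w)=G_0(x_0+y),\qquad g_i(w)=M(x_0+y)+aA_i(\xi)\sin(y/a),\\
A_i(\xi)=b\Big(\frac34+\frac{\Theta^{(i)}\big(\xi\sqrt{K/(ab)}\big)}{8C_1K}\Big).
\end{gather*}
We have $b/2\le A_i\le b$, and each of $A_i/a$, $\|\nabla A_i\|$ and $a\|\nabla^2A_i\|$ is at most $1/8$. So the sine term has Hessian norm at most $1/4$. Since $M'$ is $\frac14$-Lipschitz and $G_0'$ is $\frac12$-Lipschitz, all $\nabla g_i$ and $\nabla G_i$ are $1$-Lipschitz. The average $A$ of the $A_i$ satisfies
\begin{equation}\label{steep}
\xi_K=0\quad\Longrightarrow\quad\|\nabla A(\xi)\|\ge\frac b{24C_1\sqrt{abK}} .
\end{equation}

Let $x^0=0$, and let $y^0$ be a global minimizer of the coercive function $g(0,\cdot)$. Then $M'(y^0)\ge-b$. If $y^0<0$, this gives $y^0\ge-8(m_0+b)\ge-V$. Hence in all cases $F(w^0)-\inf F\le5BV+B^2\le\Delta$.

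\emph{Step 3: consequences of feasibility and stationarity.} Suppose that $H(w)\le\delta$ and $\cG(w,\lambda)^2\le\epsilon$. Put $v=x_0+y$, $z=z_*(w)$ and $d=y-z$. Since $\gamma=1/2$,
\[
H(w)=\max_{d'}\{g(x,y)-g(x,y-d')-d'^2\},
\]
and the maximum is attained at $d'=d$. The sine term contributes at most $b|d'|$ in modulus.

We claim that $v\le4V$. Otherwise, take $d'=\sqrt{4\delta/\nu}\le v$. This gives $\delta\ge(M'(v)-b)d'-\nu d'^2/4$, that is, $M'(v)\le b+\sqrt{\nu\delta}$. Then
\[
\eta v\le3b+\sqrt\nu\big(\sqrt\delta-\sqrt{\delta-\omega}\big)\le4b,
\]
a contradiction. Hence $G_0'(v)=-B$.

Using $2d=\partial_yg(x,z)$, we find that the $x_0$-, $y$- and $\xi$-components of $\nabla G+\lambda\nabla\psi$ are
\begin{equation}\label{components}
\Sigma:=-B+\lambda\big(M'(v)-M'(v-d)\big),\qquad
\Sigma+\lambda A\Big(\cos\frac ya-\cos\frac za\Big),\qquad
\lambda a\Big(\sin\frac ya-\sin\frac za\Big)\nabla A .
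\end{equation}
Since $|\Sigma|\le B/2$ and $M'$ is increasing,
\begin{equation}\label{push}
\lambda\big(M'(v)-M'(v-d)\big)\ge B/2,\qquad\lambda>0,\qquad0<d\le\sqrt{2\delta}.
\end{equation}
The upper bound on $d$ comes from \eqref{gap}.

\emph{Step 4: every $(\delta,\omega,\epsilon)$-KKT pair has $\xi_K\ne0$.} For such a pair, $\lambda>0$ forces $H(w)\ge\delta-\omega$. Since $M$ is $\eta$-strongly convex, $H(w)\le(M'(v)+b)d-\nu d^2/4$. Therefore
\[
M'(v)+b\ge\frac{H(w)}d+\frac{\nu d}4\ge\sqrt{\nu H(w)}\ge m_0+2b .
\]
It follows that $v\ge V\ge d$. So $M'$ has slope $\eta$ on $[v-d,v]$, and \eqref{push} gives $\lambda d\ge B/(2\eta)=\Delta/(12b)$.

Since $d\le a$,
\[
\Big|\cos\frac ya-\cos\frac za\Big|+\Big|\sin\frac ya-\sin\frac za\Big|\ge2\sin\frac d{2a}\ge\frac d{2a}.
\]
Suppose that $\xi_K=0$. By \eqref{components}, the two terms on the left are at most $2\sqrt\epsilon/(\lambda A)$ and $\sqrt\epsilon/(\lambda a\|\nabla A\|)$. With \eqref{steep} and $A\ge b/2$, we get
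\[
\frac\Delta{12}\le b\lambda d\le\sqrt\epsilon\,\big(8a+48C_1\sqrt{abK}\big)\le\frac\Delta{24}+48C_1\sqrt{72\omega K\epsilon}.
\]
This says that $K\ge K_*$, contrary to the choice of $K$.

\emph{Step 5: the network.} In each round the graph is a star, whose center cycles through the second group. Let $W^t$ be $I$ minus $1/N$ times its Laplacian. The Laplacian has eigenvalues $0$, $1$ and $N$. So $W^t$ is symmetric and doubly stochastic, with $\|W^t-J\|_2=1-1/N\le1-1/\chi$, and Assumption~2 holds. Let every evaluation take exactly $\tau$ rounds.

The function $\mathsf u$ vanishes near $0$. Hence an agent that does not know $\xi_k$ can learn it from its own gradient only if it holds link $k$ and, when $k\ge2$, knew $\xi_{k-1}$ at the time of the query. Let $t_k$ be the first round in which some agent knows $\xi_k$. The first agents to know it hold link $k$.

Consider the next $N/3$ exchanges. Their centers are distinct members of the second group. By induction, before each of them, $\xi_k$ is known only to holders of link $k$ and to the centers of the earlier ones. Indeed, the current center does not yet know it, and the leaves hear only from the center. So no holder of link $k+1$ learns $\xi_k$ in these exchanges. After learning it, such an agent still needs one evaluation. Thus $t_{k+1}\ge t_k+N/3+\tau$.

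Since $N/3\ge\chi/5$ and $K-1\ge K_*/2$, we get $t_K\ge K_*(\tau+\chi)/10$. With Step~4, this proves (i).

\emph{Step 6: a prescribed tolerance.} For (ii), use the same instance with $\omega=144\epsilon$, which is at most $\delta$ for small $c_2$. Suppose that $\Psi_\delta(w,\lambda)\le\epsilon$. Then Step~3 applies. Since $M'$ is $\frac14$-Lipschitz, \eqref{push} gives $\lambda\ge2B/\sqrt{2\delta}\ge1/144$. Hence $\delta-H(w)\le\epsilon/\lambda\le\omega$. So $(w,\lambda)$ is a $(\delta,\omega,\epsilon)$-KKT pair, and (ii) follows from (i) after decreasing $c_2$.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Only the cost of \eqref{root} needs an argument. Let $\varphi(\lambda)=\hat H_i^t(w(\lambda))-s_t$, with $\hat H_i^t$ as in \eqref{model}. If $\varphi(0)\le0$, take $\lambda=0$. If $\varphi(\Lambda)\ge0$, take $\lambda=\Lambda$. Otherwise $\varphi$ changes sign on $[0,\Lambda]$.

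In the $\ell_1$ case, each coordinate of $w(\lambda)$ is a soft-thresholding whose argument and threshold are affine in $\lambda$. It has at most two breakpoints, between which it is affine and of constant sign. Thus $\varphi$ is continuous and piecewise affine, with at most $2(n+m)$ breakpoints. Sort them, locate a sign change by binary search, and solve one linear equation. This takes $\mathcal O((n+m)\log(n+m))$ operations.

In the indicator case, $w(\lambda)$ is the projection of $q_i^t-(a_i^t+\lambda\nabla_w\ell_i^t)/\kappa$ onto $\cX\times\cY$. So $\varphi$ is Lipschitz with constant $\|\nabla\ell_i^t\|^2/\kappa$. By compactness and \eqref{kernel} with $v=0$, the slopes $\nabla\ell_i^t$ are bounded uniformly in $t$ and $T$. Since $\Lambda/\kappa=c_0$, bisection reaches $|\varphi(\lambda)|\le\iota$ in $\mathcal O(\log(2+1/\iota))$ steps.
\end{proof}

\end{document}
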